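\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,xspace}

\newcommand{\ik}{\textbf{IK}\xspace}
\newcommand{\fik}{\textbf{FIK}\xspace}
\newcommand{\lik}{\textbf{LIK}\xspace}
\newcommand{\cik}{\ensuremath{\mathbf{C}_{\mathbf{IK}}}\xspace}
\newcommand{\cikp}{\ensuremath{\mathbf{C}^{+}_{\mathbf{IK}}}\xspace}
\newcommand{\labik}{\ensuremath{\mathsf{labIK}_{\leq}}\xspace}
\newcommand{\labw}{\ensuremath{\mathsf{labIK}^{\mathsf w}_{\leq}}\xspace}
\newcommand{\nikm}{\ensuremath{\mathsf{NIKm}}\xspace}
\newcommand{\nikmp}{\ensuremath{\mathsf{NIKm}^{+}}\xspace}
\newcommand{\hik}{\ensuremath{\mathcal{H}_{\mathbf{IK}}}\xspace}
\newcommand{\fc}{\mathsf{FC}}
\newcommand{\bc}{\mathsf{BC}}
\newcommand{\dc}{\mathsf{DC}}
\newcommand{\rulefc}{\ensuremath{(\mathrm{inter}_{\mathsf{fc}})}\xspace}
\newcommand{\rulebc}{\ensuremath{(\mathrm{inter}_{\mathsf{bc}})}\xspace}
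\newcommand{\ib}[1]{\langle #1\rangle}
\newcommand{\lf}[2]{#1{:}\,#2^{\bullet}}
\newcommand{\rg}[2]{#1{:}\,#2^{\circ}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Copying versus Sharing in Calculi for Intuitionistic $\mathbf{K}$: Speed-ups and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Copying versus Sharing in Calculi for Intuitionistic K}
\institute{}
\maketitle

\begin{abstract}
The fully labelled calculus for the intuitionistic modal logic \ik closes a confluence diagram with one shared label. The bi-nested calculus of Gao, Girlando and Olivetti copies part of the sequent instead. We determine the cost of this change. Some formulas with cut-free, tree-like labelled proofs of $O(n)$ steps need $2^n$ bi-nested steps, even with cut and reuse of subproofs, and $2^{n-1}$ steps in the Hilbert system. If the cut-free labelled proofs may use weakening and reuse subproofs, the gap becomes doubly exponential, and even the Hilbert system with a substitution rule is exponentially slower. The bi-nested calculus has in turn an exponential speed-up over the cut-free nested calculus. A translation into nested proofs shows that none of the gaps between the three sequent calculi can be raised by a further exponential. Finally, we show that copying cannot capture downward confluence. No sound set of structural, polarity-preserving rules completes the logical bi-nested rules to a cut-free calculus for forward and downward confluent frames, with or without backward confluence.
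\end{abstract}

\section{Introduction}

Intuitionistic modal logics are usually interpreted over frames with two relations, a pre-order $\leq$ and an accessibility relation $R$. Different logics arise from different ways of making these relations commute. The logic \ik of Fischer Servi~\cite{fs}, Plotkin and Stirling~\cite{ps} and Simpson~\cite{simpson} requires forward and backward confluence. The logic \fik~\cite{fik} keeps only forward confluence, and \lik~\cite{lik} combines it with downward confluence.

Each of these conditions completes a square, so a proof system has to represent a world that is reached along two paths. Three solutions have been proposed for \ik.
\begin{itemize}
\item The fully labelled calculus \labik of Marin, Morales and Stra{\ss}burger~\cite{mms} \emph{shares} the world: one label lies on both paths. A calculus of this kind underlies the decision procedure for $\mathbf{IS4}$ in~\cite{is4}.
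\item The bi-nested calculus \cik of Gao, Girlando and Olivetti~\cite{ggo} keeps sequents tree-shaped, and \emph{copies} information from one path to the other.
\item The nested calculus \nikm of Kuznets and Stra{\ss}burger~\cite{ks} does not represent $\leq$. It moves the whole sequent to an upper world and cannot return.
\end{itemize}
In~\cite{ggo}, simulations of \labik and \nikm by \cik are presented, and the relative efficiency of the calculi is left for future study. That paper also proposes bi-nested sequents as a uniform framework for \fik, \ik and \lik, in which the logical rules are fixed and each frame condition contributes a structural rule. Both topics lead to the same question: how much is lost when sharing is replaced by copying?

For \ik, the loss is exponential. We exhibit formulas of modal depth one with cut-free, tree-like labelled proofs of $O(n)$ steps that use forward confluence once. Their bi-nested proofs need $2^n$ steps even when cut is allowed and proofs are directed acyclic graphs (dags). Exponential bounds also hold for \nikm with cut and for the Hilbert system (Theorem~\ref{thm:exp}). Thus, on these formulas, cuts cannot make up for a single shared label.

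The gap widens if labelled proofs may be dags and use weakening. Cut-free proofs of $O(n^2)$ steps can then require $2^{2^n}$ bi-nested steps. They can also require $2^n$ steps in the Hilbert system with the substitution rule, that is, in substitution Frege (Theorem~\ref{thm:dexp}). The second kind of nesting is nevertheless useful: \cik has an exponential speed-up over cut-free \nikm (Theorem~\ref{thm:nested}).

We complement these lower bounds with a translation. Every tree-like labelled or bi-nested proof of a formula with $n$ steps yields a nested proof of height at most $n$ (Theorem~\ref{thm:upper}). This supplies the direction from \cik to \nikm, which was not treated in~\cite{ggo}. It also shows that the separations between the sequent calculi have the right number of exponentials.

With downward confluence, copying loses completeness. We give a theorem of \lik that cannot be derived from the logical rules of \cik by any sound structural rules that keep formulas on their side of the sequent (Theorem~\ref{thm:dc}). Two earlier arguments are affected by our results. The rule-by-rule simulation of \labik in~\cite[Sect.~6.1]{ggo} cannot work as described, although its conclusion for formulas is correct (Remark~\ref{rem:gap}). The calculus for \lik, as given in the arXiv version of~\cite{lik}, is incomplete.

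Earlier comparisons of labelled and label-free systems mostly isolate cases in which labelled sequents can be kept tree-shaped~\cite{gr,clrt,lyon}. For intuitionistic logic, Egly and Schmitt~\cite{es} separate the cut-free single- and multi-conclusion calculi. Hrube\v{s}~\cite{hrubes} proves exponential lower bounds for modal Hilbert systems by counting instances of one axiom scheme. Je\v{r}\'abek~\cite{jerabek} separates extended Frege from substitution Frege for logics of infinite branching. We also count instances of particular schemes, but we use the fooling-set idea from communication complexity~\cite{kn} and need no circuit lower bounds. In our separations the faster system is the cut-free one. To our knowledge, no superpolynomial gap between \labik and \cik, or between \labik and the Hilbert system, has appeared in the literature.

Section~\ref{sec:prelim} recalls \ik and its calculi. Section~\ref{sec:method} develops the lower-bound method, which Section~\ref{sec:sep} applies. Section~\ref{sec:upper} gives the translation, and Section~\ref{sec:dc} treats downward confluence. Open questions are collected in Section~\ref{sec:concl}.

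\section{The logic \ik and its calculi}\label{sec:prelim}

Formulas are built from atoms, $\bot$ and $\top$ with $\wedge,\vee,\supset,\Box,\Diamond$. We write $\neg A$ for $A\supset\bot$, and $\supset$ binds least tightly.

\begin{definition}
A \emph{frame} $(W,\leq,R)$ consists of a nonempty set, a pre-order and a binary relation. A \emph{model} adds a valuation that makes each atom true on an upward closed set. We consider the following conditions.
\begin{description}
\item[$(\fc)$] If $w\leq w'$ and $wRv$, then $w'Rv'$ for some $v'\geq v$.
\item[$(\bc)$] If $wRv$ and $v\leq v'$, then $w'Rv'$ for some $w'\geq w$.
\item[$(\dc)$] If $w\leq w'$ and $w'Rv'$, then $wRv$ for some $v\leq v'$.
\end{description}
A \emph{bi-relational model} is a model satisfying $(\fc)$ and $(\bc)$. Forcing is defined as usual for the intuitionistic connectives. Moreover, $w\Vdash\Box A$ iff $v\Vdash A$ whenever $w\leq w'Rv$, and $w\Vdash\Diamond A$ iff $v\Vdash A$ for some $v$ with $wRv$.
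\end{definition}

The logic \ik consists of the formulas valid in all bi-relational models. Its Hilbert system \hik has the intuitionistic axiom schemes, modus ponens, necessitation, and the schemes
\[
\begin{array}{ll@{\qquad}ll}
\mathsf k1&\Box(A\supset B)\supset(\Box A\supset\Box B)&
\mathsf k2&\Box(A\supset B)\supset(\Diamond A\supset\Diamond B)\\
\mathsf k3&\Diamond(A\vee B)\supset\Diamond A\vee\Diamond B&
\mathsf k4&(\Diamond A\supset\Box B)\supset\Box(A\supset B)\\
\mathsf k5&\neg\Diamond\bot.
\end{array}
\]

We take the sequent calculi in cumulative form, so that principal formulas are kept in the premises, and we describe rules from conclusion to premises. All three calculi have the usual invertible rules for $\wedge$ and $\vee$, and axioms for $\bot$ on the left and $\top$ on the right.

\paragraph{The bi-nested calculus.}
A \emph{bi-nested sequent} has the form $\Gamma\Rightarrow\Delta$. Here $\Gamma$ is a multiset of formulas, and $\Delta$ is a multiset of formulas, \emph{implication blocks} $\ib{T}$ and \emph{modal blocks} $[T]$, where $T$ is again a bi-nested sequent. The nodes of the resulting tree are its \emph{components}. A world $w$ \emph{refutes} $\Gamma\Rightarrow\Delta$ if the following hold:
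\begin{itemize}
\item $w$ forces every formula in $\Gamma$ and no formula in $\Delta$;
\item for each $\ib T\in\Delta$, some $w'\geq w$ refutes $T$;
\item for each $[T]\in\Delta$, some $R$-successor of $w$ refutes $T$.
\end{itemize}
A sequent is \emph{valid} in a model if no world refutes it.

In \cik~\cite{ggo}, a sequent is also an axiom if some component has the same atom on both sides. The remaining \emph{logical rules} act on one component, as follows.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Rule&Principal formula&Added in the premise\\\midrule
$(\supset_L)$&$A\supset B$ on the left&$A$ on the right; in a second premise, $B$ on the left\\
$(\supset_R)$&$A\supset B$ on the right&$\ib{A\Rightarrow B}$\\
$(\Box_L)$&$\Box A$ on the left&$A$ on the left of one of its modal blocks\\
$(\Box_R)$&$\Box A$ on the right&$\ib{\Rightarrow[\Rightarrow A]}$\\
$(\Diamond_L)$&$\Diamond A$ on the left&$[A\Rightarrow]$\\
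$(\Diamond_R)$&$\Diamond A$ on the right&$A$ on the right of one of its modal blocks\\\bottomrule
\end{tabular}
\end{center}
Let $\Theta^*$ result from $\Theta$ by deleting, at every depth, all implication blocks and all formulas on the right. The last three rules may be applied in any context $G\{\ \}$:
\begin{gather*}
\frac{G\{\Gamma,\Gamma'\Rightarrow\Delta,\ib{\Gamma',\Sigma\Rightarrow\Pi}\}}
{G\{\Gamma,\Gamma'\Rightarrow\Delta,\ib{\Sigma\Rightarrow\Pi}\}}\ (\mathrm{trans})\\[1ex]
\frac{G\{\Gamma\Rightarrow\Delta,\ib{\Sigma\Rightarrow\Pi,[\Lambda\Rightarrow\Theta^*]},[\Lambda\Rightarrow\Theta]\}}
{G\{\Gamma\Rightarrow\Delta,\ib{\Sigma\Rightarrow\Pi},[\Lambda\Rightarrow\Theta]\}}\ \rulefc\\[1ex]
\frac{G\{\Gamma\Rightarrow\Delta,[\Lambda\Rightarrow\Theta,\ib{T}],\ib{\Rightarrow[T]}\}}
{G\{\Gamma\Rightarrow\Delta,[\Lambda\Rightarrow\Theta,\ib{T}]\}}\ \rulebc
\end{gather*}
We write \cikp for \cik extended with cut on arbitrary formulas in arbitrary components, and with the rules stated to be admissible in~\cite{ggo}. These are weakening by a formula, a block or a context, contraction of formulas and of blocks, and deletion of an empty block $\ib{\Rightarrow}$.

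\paragraph{The nested calculus.}
A sequent is \emph{flat} if it has no implication blocks. The calculus \nikm~\cite{ks} works on flat sequents. It has the axioms and logical rules of \cik, except that $(\supset_R)$ and $(\Box_R)$ are replaced by $(\supset^\circ)$ and $(\Box^\circ)$. Both rules first erase the formulas on the right of all components. Then, in the component of the principal formula, $(\supset^\circ)$ adds $A$ on the left and $B$ on the right, while $(\Box^\circ)$ adds $[\Rightarrow A]$. We write \nikmp for \nikm with cut, weakening and contraction of formulas.

\begin{proposition}[{\cite[Sect.~6.2]{ggo}}]\label{prop:sim}
An inference of \nikm whose conclusion has $k$ components is derivable in \cik with weakening in $O(k)$ steps.
\end{proposition}
\begin{proof}
We recall the construction in order to count its steps. Only $(\supset^\circ)$ and $(\Box^\circ)$ need attention. Apply $(\supset_R)$ or $(\Box_R)$. Fill the new implication block using (trans), and using \rulefc once for each modal block of the component. Move the block to the parent component by \rulebc, fill the new block in the same way from the other modal blocks of the parent, and repeat. At the root we obtain an implication block containing the required premise. Weakening removes its context.\qed
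\end{proof}

\paragraph{The fully labelled calculus.}
A sequent of \labik~\cite{mms} is a finite set of relational atoms $x\leq y$ and $xRy$, left formulas $\lf xA$ and right formulas $\rg xA$. A sequent containing $x\leq y$, $\lf xp$ and $\rg yp$ is an axiom. The rules other than those for $\wedge$ and $\vee$ are listed below. Labels that appear only in the last column must be fresh.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Rule&The conclusion contains&Added in the premise\\\midrule
$(\supset_L)$&$x\leq y,\ \lf x{(A\supset B)}$&$\rg yA$; in a second premise, $\lf yB$\\
$(\supset_R)$&$\rg x{(A\supset B)}$&$x\leq y,\ \lf yA,\ \rg yB$\\
$(\Box_L)$&$x\leq y,\ yRz,\ \lf x{\Box A}$&$\lf zA$\\
$(\Box_R)$&$\rg x{\Box A}$&$x\leq y,\ yRz,\ \rg zA$\\
$(\Diamond_L)$&$\lf x{\Diamond A}$&$xRy,\ \lf yA$\\
$(\Diamond_R)$&$xRy,\ \rg x{\Diamond A}$&$\rg yA$\\
$(\mathsf{fc})$&$x\leq x',\ xRy$&$y\leq y',\ x'Ry'$\\
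$(\mathsf{bc})$&$xRy,\ y\leq y'$&$x\leq x',\ x'Ry'$\\
$(\leq_{\mathsf{rf}})$&the label $x$&$x\leq x$\\
$(\leq_{\mathsf{tr}})$&$x\leq y,\ y\leq z$&$x\leq z$\\\bottomrule
\end{tabular}
\end{center}
We say that the displayed instance of $(\supset_L)$ is applied \emph{at} $y$. We write \labw for \labik with weakening. Neither system has cut. By induction on $C$, a sequent containing $x\leq y$, $\lf xC$ and $\rg yC$ is provable in a number of steps linear in the length of $C$. We say that such a sequent is closed \emph{by identity}.

\paragraph{Length of proofs.}
A proof of $A$ ends in $A$, in $\Rightarrow A$ or in $\rg xA$, according to the system. Proofs are dags unless they are called \emph{tree-like}. Their \emph{steps} are their inferences, axioms included. The original presentations of the calculi discard some principal formulas. All our lower bounds allow weakening and contraction, so they apply to those presentations too.

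\section{A lower bound for copying}\label{sec:method}

The rule \rulefc does not use the full strength of $(\fc)$. It only needs \emph{some} successor of the upper world to have the one property that is being copied. We exploit this with models in which $(\fc)$ fails at a single place.

A \emph{quasi-model} is a model satisfying $(\bc)$. In quasi-models we interpret $\Diamond$ by Wijesekera's clause~\cite{wij}:
\[
w\Vdash\Diamond A\quad\text{iff}\quad\text{every $w'\geq w$ has an $R$-successor forcing $A$.}
\]
With this clause all formulas are persistent along $\leq$. In bi-relational models it agrees with the usual clause.

\begin{definition}\label{def:fool}
Let $I$ be a finite set. A \emph{fooling family for $A$ over $I$} has two parts. The first is a bi-relational model $\K$ with worlds $y_S$ $(S\subseteq I)$ and $z_i$ $(i\in I)$ such that $y_S\leq z_i$ whenever $i\in S$. The second is, for each $S\subseteq I$, a quasi-model $\M_S$ with distinct worlds $x,x'$ outside $\K$ such that:
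\begin{enumerate}
\item[(a)] $\K$ and $\M_S\setminus\{x\}$ are submodels of $\M_S$ closed under $\leq$- and $R$-successors;
\item[(b)] $x\leq x'$, $xRy_S$, and $x'Rz_i$ for all $i\in I\setminus S$;
\item[(c)] $(\fc)$ holds for all $w\leq w'$ and $wRv$, except possibly for $(w,w',v)=(x,x',y_S)$;
\item[(d)] $x\nVdash A$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:fool}
Suppose that $A$ has a fooling family over $I$.
\begin{enumerate}
\item A proof of $A$ in \cikp has at least $2^{|I|}$ steps that are instances of $(\Diamond_R)$ or \rulefc.
\item A proof of $A$ in \hik has at least $2^{|I|-1}$ steps that are instances of $\mathsf k3$ or $\mathsf k4$.
\item A proof of $A$ in \nikmp has $\Omega(2^{|I|/2})$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that an upward closed set $U\subseteq\K$ \emph{detects} $S$ if $y_S\in U$ and $z_i\notin U$ for all $i\notin S$. In that case $S=\{i\mid z_i\in U\}$. Hence each $U$ detects at most one set.

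For a formula $C$, let $U_C$ be the set of worlds of $\K$ that force $C$. By (a), it does not matter whether forcing is computed in $\K$ or in some $\M_S$. If $U_C$ does not detect $S$, then in $\M_S$
\begin{equation}\label{eq:dia}
wRv\text{ and }v\Vdash C\quad\text{imply}\quad w\Vdash\Diamond C.
\end{equation}
Indeed, let $w'\geq w$. If $(w,w',v)\neq(x,x',y_S)$, then (c) and persistence give a successor of $w'$ forcing $C$. Otherwise $y_S\in U_C$. Then $z_i\in U_C$ for some $i\notin S$, and $x'Rz_i$.

(1) To an instance of $(\Diamond_R)$ with principal formula $\Diamond C$, assign the set $U_C$. To an instance of \rulefc, assign the set of worlds of $\K$ that refute the copied sequent $\Lambda\Rightarrow\Theta^*$. In a model satisfying $(\fc)$, the worlds refuting such a sequent form an upward closed set, by induction on its depth. This applies both to $\K$ and to $\M_S\setminus\{x\}$.

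Suppose that the proof has fewer than $2^{|I|}$ such instances. Choose $S$ detected by none of the assigned sets. We claim that every step preserves validity in $\M_S$. This is clear for weakening by a context. For the other rules we may ignore the context, and show that a world $w$ refuting the conclusion refutes a premise.

For (trans) this follows from persistence, and for \rulebc from $(\bc)$. For $(\Diamond_R)$ it follows from~\eqref{eq:dia}. For \rulefc, let $w'\geq w$ refute $\Sigma\Rightarrow\Pi$, and let the successor $v$ of $w$ refute $\Lambda\Rightarrow\Theta$. Then $v$ also refutes $\Lambda\Rightarrow\Theta^*$, and $v\neq x$. If $(w,w',v)\neq(x,x',y_S)$, then $w'$ has a successor $v'\geq v$, and $v'$ refutes $\Lambda\Rightarrow\Theta^*$. Otherwise, since $S$ is not detected, some $z_i$ with $i\notin S$ refutes it, and $x'Rz_i$. The axioms and all remaining rules are sound directly by the forcing clauses and the reflexivity of $\leq$. Thus $\Rightarrow A$ is valid in $\M_S$, contradicting (d).

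(2) To an instance of $\mathsf k3$ or $\mathsf k4$ formed from $C$ and $C'$, assign $U_C$ and $U_{C'}$. If there are fewer than $2^{|I|-1}$ instances, choose $S$ detected by none of these sets. The other axioms and the two rules are sound in every quasi-model.

For $\mathsf k3$, a world forcing $\Diamond(C\vee C')$ has a successor forcing $C$ or $C'$, and~\eqref{eq:dia} applies. For $\mathsf k4$, let $w\Vdash\Diamond C\supset\Box C'$ and $w\leq w'Rv\leq v'$ with $v'\Vdash C$. By $(\bc)$ there is $w''\geq w'$ with $w''Rv'$. By~\eqref{eq:dia} we have $w''\Vdash\Diamond C$, so $v'\Vdash C'$. Hence $A$ is valid in $\M_S$, again contradicting (d).

(3) Read upwards, a rule of \nikmp adds at most one component. So the sequents used in a proof with $m$ steps have at most $m$ components. Proposition~\ref{prop:sim} gives a proof in \cikp with $O(m^2)$ steps, and (1) applies.\qed
\end{proof}

\begin{remark}
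The bound does not come from the lack of a formula interpretation for bi-nested sequents. They have one in the classical language with boxes $\Box_\leq$ and $\Box_R$. Take the normal bimodal Hilbert system with the $\mathbf{S4}$ axioms for $\Box_\leq$ and the schemes
\[
\Diamond_R\Diamond_\leq\varphi\to\Diamond_\leq\Diamond_R\varphi,
\qquad
\Diamond_R\Box_\leq\varphi\to\Box_\leq\Diamond_R\varphi .
\]
Translate $A$ according to the forcing clauses of quasi-models, with $\Box_\leq p$ for $p$. Only the last scheme can fail in $\M_S$, and it fails only if the truth set of $\Box_\leq\varphi$ in $\K$ detects $S$. So a proof of the translation needs $2^{|I|}$ instances of that scheme.
\end{remark}

\section{Separations between the proof systems}\label{sec:sep}

We build proofs from the end-sequent upwards. Applications of $(\wedge_L)$, $(\leq_{\mathsf{rf}})$ and $(\leq_{\mathsf{tr}})$ are left implicit, but are included in the counts. Throughout, $n\geq1$.

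\subsection{From fully labelled to bi-nested proofs}

Let $i$ range over $I=\{1,\dots,n\}$, and put
\begin{gather*}
H=\bigwedge_i\bigl(d_i\vee\Box(c_i\vee g)\bigr),\qquad
E=\Bigl(\bigwedge_i(d_i\supset\Box c_i)\Bigr)\supset\Diamond\bigwedge_i c_i,\\
A_n=\bigl(H\wedge(E\supset\Box g)\bigr)\supset\Box g .
\end{gather*}
The labelled proof closes one square. Its fourth corner receives each $c_i$ along one of the two paths, and the choice of path is made separately for each $i$. A copy has to be made with all these choices already fixed.

\begin{theorem}\label{thm:exp}
The formula $A_n$ has a tree-like proof in \labik with $O(n)$ steps, which uses $(\mathsf{fc})$ once and does not use $(\mathsf{bc})$. Its proofs have at least $2^n$ steps in \cikp, at least $2^{n-1}$ steps in \hik, and $\Omega(2^{n/2})$ steps in \nikmp.
\end{theorem}
\begin{proof}
By $(\supset_R)$ and $(\Box_R)$ we reach a sequent containing
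\[
x_0\leq x,\quad xRy,\quad\lf{x_0}H,\quad\lf{x_0}{(E\supset\Box g)},\quad\rg yg .
\]
Apply $(\supset_L)$ at $x$. The premise with $\lf x{\Box g}$ closes after $(\Box_L)$. In the premise with $\rg xE$, rule $(\supset_R)$ gives $x\leq x'$, the formulas $\lf{x'}{(d_i\supset\Box c_i)}$, and $\rg{x'}{(\Diamond\bigwedge_ic_i)}$. Rule $(\mathsf{fc})$ gives $y\leq y'$ and $x'Ry'$. Then $(\Diamond_R)$ and $(\wedge_R)$ produce $n$ branches, of which the $i$-th contains $\rg{y'}{c_i}$.

On that branch apply $(\vee_L)$ to the $i$-th conjunct of $H$. With $\lf{x_0}{d_i}$, rule $(\supset_L)$ at $x'$ and $(\Box_L)$ give $\lf{y'}{c_i}$, and the branch closes. With $\lf{x_0}{\Box(c_i\vee g)}$, rules $(\Box_L)$ and $(\vee_L)$ give $\lf y{c_i}$ or $\lf yg$. Both cases close, the first because $y\leq y'$. Each of the $n$ branches takes a bounded number of steps.

For the lower bounds we give a fooling family over $I$. The model $\K$ consists of the worlds $y_S$ and $z_i$. Its relation $R$ is empty, and its only strict inequalities are $y_S<z_i$ for $i\in S$. The atoms true at $y_S$ are the $c_j$ with $j\notin S$. The atoms true at $z_i$ are $g$ and the $c_j$ with $j\neq i$. This valuation is persistent.

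To obtain $\M_S$, add worlds $x$, $x'$ and $x_i$ $(i\in S)$. At each of them exactly the atoms $d_j$ with $j\in S$ are true. Put
\[
x<x',\qquad xRy_S,\qquad x<x_i\text{ and }x_iRz_i\ \ (i\in S),\qquad x'Rz_i\ \ (i\notin S).
\]
The worlds $x_i$ witness $(\bc)$, and conditions (a)--(c) are immediate.

For (d), note first that $x\Vdash H$. If $j\in S$, then $x\Vdash d_j$. If $j\notin S$, then $y_S\Vdash c_j$ and every $z_i$ forces $g$, so $x\Vdash\Box(c_j\vee g)$. Next, $x'$ forces each $d_j\supset\Box c_j$, while its successor $z_i$ does not force $c_i$. Hence $x\nVdash E$. All worlds strictly above $x$ force $\Box g$, so $x\Vdash E\supset\Box g$. Finally $y_S\nVdash g$, so $x\nVdash\Box g$. Lemma~\ref{lem:fool} now applies.\qed
\end{proof}

\begin{remark}\label{rem:gap}
The simulation in~\cite[Sect.~6.1]{ggo} replaces each labelled inference by a short derivation in \cikp. By Theorem~\ref{thm:exp}, this is not possible in general. After $(\mathsf{fc})$, the label $y'$ corresponds to two components. A labelled branching rule at $y'$ makes the same choice in both. Two bi-nested inferences make independent choices, and the mixed premises do not translate any premise of the labelled rule. Theorem~\ref{thm:upper} below gives a different translation for proofs of formulas.
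\end{remark}

\subsection{A doubly exponential gap}

We now replace the $n$ indices by the $2^n$ leaves of a binary tree. One tree carries the atom $c$, and a second tree carries a disjunction at each leaf. The labelled proof walks down both trees along the same address. It forgets each bit as soon as the bit has been used, so that its branches merge.

The indices $\delta$ and $e$ range over $\{0,1\}$. Define
\begin{align*}
T&=\bigwedge_{0\leq j<n}\Box^j(\Diamond b_0\wedge\Diamond b_1),\\
Y&=T\wedge\bigwedge_{0\leq j<n}\Box^{j}\bigl(\Diamond(b_0\wedge c)\wedge\Diamond(b_1\wedge c)\supset c\bigr)
\wedge\bigwedge_{1\leq j\leq n}\Box^j(b_0\vee b_1)\\
&\qquad\wedge\Box^n(\neg m_0\supset c\vee g)\wedge\Box^n(\neg m_1\supset c),\\
P_{e,0}&=d_e,\qquad P_{e,l+1}=\Diamond(k_e\wedge P_{e,l}),\\
L_{e,j,\delta}&=\Diamond^{j+1}(b_\delta\wedge\Diamond^{n-j}m_e)\supset\Box^{j+1}(b_\delta\supset k_e)
\qquad(1\leq j\leq n),\\
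M_e&=\neg\Diamond P_{e,n}\wedge\bigwedge_{j,\delta}L_{e,j,\delta}.
\end{align*}
Informally, $M_e$ says that if a leaf is marked by $m_e$, then no leaf with the same address carries $d_e$. Finally, put
\begin{gather*}
G=Y\supset\Diamond^ng,\qquad
H'=\Diamond\bigl(T\wedge\Box^n(d_0\vee d_1)\bigr)\wedge M_0,\qquad
E'=M_1\supset\Diamond c,\\
B_n=\bigl(H'\wedge(E'\supset\Box G)\bigr)\supset\Box G .
\end{gather*}
The formula $B_n$ has $O(n^2)$ symbols.

\begin{lemma}\label{lem:short}
The formula $B_n$ has a proof in \labw with $O(n^2)$ steps and polynomial size.
\end{lemma}
\begin{proof}
\emph{Opening.} Rules $(\supset_R)$, $(\Box_R)$, $(\supset_R)$ and $(\mathsf{bc})$ give
\[
x_0\leq x,\quad xRv_0,\quad\lf{x_0}{{H'}},\quad\lf{x_0}{(E'\supset\Box G)},\quad\lf{v_0}Y,\quad\rg{v_0}{\Diamond^ng}.
\]
Apply $(\supset_L)$ at $x$. The premise with $\lf x{\Box G}$ closes by $(\Box_L)$, $(\supset_L)$ and identity, in $O(n^2)$ steps. In the other premise, $(\supset_R)$, $(\mathsf{fc})$ and $(\Diamond_R)$ add
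\[
x\leq x',\quad\lf{x'}{M_1},\quad x'Rv_0',\quad v_0\leq v_0',\quad\rg{v_0'}c .
\]
Call the resulting sequent $\mathfrak S_0$.

\emph{First descent.} For $1\leq j\leq n$, let $\mathfrak S_j$ extend $\mathfrak S_{j-1}$ by
\[
v_{j-1}Rv_j,\quad v'_{j-1}Rv'_j,\quad v_j\leq v'_j,\quad\rg{v'_j}c .
\]
We derive $\mathfrak S_{j-1}$ from $\mathfrak S_j$ in $O(n)$ steps. Use $(\Box_L)$ on the conjuncts of $Y$ to put $\Diamond b_0\wedge\Diamond b_1$ and $\Diamond(b_0\wedge c)\wedge\Diamond(b_1\wedge c)\supset c$ on the left at $v_{j-1}$. Apply $(\supset_L)$ to the latter at $v'_{j-1}$. The premise with $\lf{v'_{j-1}}c$ closes. In the other premise, $(\wedge_R)$ gives one branch for each $\delta$, containing $\rg{v'_{j-1}}{\Diamond(b_\delta\wedge c)}$.

On branch $\delta$, apply $(\Diamond_L)$ to $\lf{v_{j-1}}{\Diamond b_\delta}$ with the fresh label $v_j$. Then apply $(\mathsf{fc})$ with the fresh label $v'_j$. After $(\Diamond_R)$ and $(\wedge_R)$, the premise with $\rg{v'_j}{b_\delta}$ is an axiom and the other premise includes $\mathfrak S_j$. By weakening, both branches continue with the same sequent $\mathfrak S_j$.

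\emph{At the leaf.} In $\mathfrak S_n$, obtain $\rg{v_n}g$ by $(\Diamond_R)$. Use $(\Box_L)$ to bring the implications in the last two conjuncts of $Y$ to $v_n$. Apply $(\supset_L)$ to $\neg m_0\supset c\vee g$ at $v_n$, and to $\neg m_1\supset c$ at $v'_n$. The premises containing the consequents close against $\rg{v'_n}c$ and $\rg{v_n}g$. We are left with $\rg{v_n}{\neg m_0}$ and $\rg{v'_n}{\neg m_1}$.

Rule $(\supset_R)$ gives $v_n\leq v^0_n$ and $v'_n\leq v^1_n$, with $\lf{v^e_n}{m_e}$ for both $e$. Apply $(\mathsf{bc})$ $n+1$ times along each of the two paths. This yields paths $w^eRv^e_0R\cdots Rv^e_n$ with
\[
x\leq w^0,\qquad x'\leq w^1,\qquad v_j\leq v^e_j\quad(0\leq j\leq n).
\]
In particular, the conjuncts of $M_e$ can be applied at $w^e$.

Now $(\Diamond_L)$ on the first conjunct of $H'$ gives $x_0Ru_0$, $\lf{u_0}T$ and $\lf{u_0}{\Box^n(d_0\vee d_1)}$. For each $e$, rule $(\mathsf{fc})$ gives $u_0\leq u^e_0$ and $w^eRu^e_0$. Applying $(\supset_L)$ to $\neg\Diamond P_{e,n}$ at $w^e$, followed by $(\Diamond_R)$, gives $\rg{u^e_0}{P_{e,n}}$. Call the resulting sequent $\mathfrak T_0$. This part takes $O(n)$ steps.

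\emph{Second descent.} For $1\leq j\leq n$, let $\mathfrak T_j$ extend $\mathfrak T_{j-1}$ by $u_{j-1}Ru_j$ and, for both $e$, by
\[
u^e_{j-1}Ru^e_j,\quad u_j\leq u^e_j,\quad\rg{u^e_j}{P_{e,n-j}} .
\]
We derive $\mathfrak T_{j-1}$ from $\mathfrak T_j$ in $O(n)$ steps. Obtain $\lf{v_j}{(b_0\vee b_1)}$ from $Y$ and apply $(\vee_L)$. On the branch with $\lf{v_j}{b_\delta}$, obtain $\lf{u_{j-1}}{\Diamond b_\delta}$ from $T$. Introduce $u_j$ by $(\Diamond_L)$, and $u_j^0,u_j^1$ by $(\mathsf{fc})$.

For each $e$ in turn, apply $(\supset_L)$ to $L_{e,j,\delta}$ at $w^e$. Its antecedent is proved along the path $w^eRv^e_0R\cdots Rv^e_n$, using $\lf{v_j}{b_\delta}$ and $\lf{v^e_n}{m_e}$. Its consequent, together with $\lf{u_j}{b_\delta}$, yields $\lf{u^e_j}{k_e}$. Then $(\Diamond_R)$ and $(\wedge_R)$ on $\rg{u^e_{j-1}}{P_{e,n-j+1}}$ leave one open premise, which contains $\rg{u^e_j}{P_{e,n-j}}$. By weakening, both values of $\delta$ lead to $\mathfrak T_j$.

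\emph{Closing.} The sequent $\mathfrak T_n$ contains $u_n\leq u^e_n$ and $\rg{u^e_n}{d_e}$ for both $e$. Rule $(\Box_L)$ gives $\lf{u_n}{(d_0\vee d_1)}$, and both premises of $(\vee_L)$ are axioms.

The proof has $O(n^2)$ steps. Each step adds a bounded number of relational atoms and labelled subformulas of $B_n$, so the size is polynomial.\qed
\end{proof}

\begin{lemma}\label{lem:big}
The formula $B_n$ has a fooling family over $I=\{0,1\}^n$.
\end{lemma}
\begin{proof}
Let $\mathbb T$ be the set of binary words of length at most $n$, with empty word $\varepsilon$. For a poset $X$, make $X\times\mathbb T$ a frame as follows. Put $(\xi,s)\leq(\xi',s)$ whenever $\xi\leq\xi'$, and $(\xi,s)R(\xi,s\delta)$ whenever $|s|<n$. This frame satisfies $(\fc)$ and $(\bc)$. In every such frame below, $b_\delta$ is true at $(\xi,s)$ iff $s$ ends in $\delta$.

\emph{The model $\K$.} Let $\Omega$ be the poset of \emph{states} $\eta_S$ $(S\subseteq I)$, $\zeta_i$, $\mu^0_i$, $\mu^1_i$ $(i\in I)$ and $\tau$. Its order is generated by
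\[
\eta_S<\zeta_i\ \text{ and }\ \eta_S<\mu^0_i\quad(i\in S),\qquad
\zeta_i<\mu^1_i,\qquad\zeta_i<\tau,\qquad\eta_S<\tau .
\]
Put $J(\eta_S)=S$, $J(\zeta_i)=\{i\}$, and $J(\omega)=\emptyset$ for the other states. The model $\K$ is based on $\Omega\times\mathbb T$. At $(\omega,s)$:
\begin{itemize}
\item $c$ is true iff $s$ is not a prefix of any word in $J(\omega)$;
\item $g$ is true iff $\omega$ is not of the form $\eta_S$;
\item $m_e$ is true iff $s\in I$ and $\omega=\mu^e_s$;
\item $k_0,k_1$ are true, and $d_0,d_1$ are false.
\end{itemize}
The valuation is persistent, because $J$ is decreasing, the $\eta_S$ are minimal and the $\mu^e_i$ are maximal. Put $y_S=(\eta_S,\varepsilon)$ and $z_i=(\zeta_i,\varepsilon)$.

We check that $y_S\Vdash Y$. The conjuncts other than the last two hold by construction. Consider a leaf $(\omega,i)$ where $c$ is false, so that $i\in J(\omega)$. Then $\omega\leq\mu^1_i$, and the leaf does not force $\neg m_1$. If $g$ is false there too, then $\omega\leq\mu^0_i$, and the leaf does not force $\neg m_0$. This gives the last two conjuncts. It follows that $y_S\nVdash G$. On the other hand, $(\omega,\varepsilon)\Vdash G$ whenever $\omega$ is not of the form $\eta_S$.

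\emph{The quasi-model $\M_S$.} We add a poset $X$ of new worlds. Say that $\rho\in X$ \emph{sees} the state $\omega$ when $\rho R(\omega,\varepsilon)$. The members of $X$ are:
\begin{itemize}
\item worlds $r_\omega$ for $\omega\geq\eta_S$, ordered as in $\Omega$, where $r_\omega$ sees just $\omega$; we put $x=r_{\eta_S}$;
\item a world $x'>x$, which sees just the $\zeta_i$ with $i\notin S$;
\item worlds $x'_i>x'$ for $i\notin S$, where $x'_i$ sees just $\mu^1_i$ and $\tau$.
\end{itemize}
No atom is true in $X$. We also add the frame $X\times\mathbb T$, with edges $\rho R(\rho,\varepsilon)$. At $(\rho,s)$:
\begin{itemize}
\item $g$ is true, and $c,m_0,m_1$ are false;
\item $d_0$ is true iff $s\in I\setminus S$, and $d_1$ is true iff $s\in S$;
\item $k_e$ is true iff $s\neq\varepsilon$, $\rho$ sees some $\mu^e_i$, and $s$ ends in the $|s|$-th bit of $i$.
\end{itemize}
A world that sees a state $\mu^e_i$ is maximal and sees only one such state. So this valuation is persistent too.

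We only need to check confluence for the edges from $X$ to $\K$. Among the worlds $r_\omega$ both conditions hold. The states strictly above $\zeta_i$ are $\mu^1_i$ and $\tau$, so $x'_i$ witnesses $(\bc)$ for the edge $x'Rz_i$. The states seen by $x'_i$ are maximal. Condition $(\fc)$ holds for $x\leq x'_i$ and for $x'\leq x'_i$, because $x'_i$ sees $\tau$. The only remaining triple is $(x,x',y_S)$. Hence $\M_S$ is a quasi-model satisfying (a)--(c).

\emph{Condition (d).} Every $L_{e,j,\delta}$ holds throughout $X$. Indeed, if $\rho$ forces its antecedent, then $\rho$ sees a state $\mu^e_i$ such that the $j$-th bit of $i$ is $\delta$. The consequent then holds by the definition of $k_e$, since $\rho$ is maximal and $k_e$ is true throughout $\K$.

Next suppose that $\rho\Vdash\Diamond P_{e,n}$. Since $d_e$ is false in $\K$, the witnessing path lies in $\{\rho\}\times\mathbb T$. All its nodes after the first force $k_e$. So $\rho$ sees some $\mu^e_i$, the path ends in $(\rho,i)$, and $d_e$ is true there. For $e=0$ this is impossible, since $\mu^0_i$ is seen only when $i\in S$. For $e=1$ and $\rho\geq x'$ it is impossible, since then $i\notin S$. Therefore $x\Vdash M_0$ and $x'\Vdash M_1$.

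Each $(\rho,\varepsilon)$ forces $T\wedge\Box^n(d_0\vee d_1)$, so $x\Vdash H'$. No successor of $x'$ forces $c$, so $x\nVdash E'$. Every successor of a world in $X\setminus\{x\}$ forces $\Diamond^ng$, so these worlds force $\Box G$. Thus $x\Vdash E'\supset\Box G$. Finally $x\nVdash\Box G$, because $y_S\nVdash G$. Hence $x\nVdash B_n$.\qed
\end{proof}

\begin{theorem}\label{thm:dexp}
The formula $B_n$ has a cut-free proof in \labw with $O(n^2)$ steps and polynomial size. Its proofs have at least $2^{2^n}$ steps in \cikp, at least $2^{2^n-1}$ steps in \hik, and $\Omega(2^{2^{n-1}})$ steps in \nikmp. They have at least $2^n$ steps in \hik extended with the rule of uniform substitution.
\end{theorem}
\begin{proof}
All claims but the last follow from Lemmas~\ref{lem:fool}, \ref{lem:short} and~\ref{lem:big}. Consider a proof with substitution that has $m$ lines. By induction, line $j$ has a tree-like proof in \hik with fewer than $2^j$ steps. For the substitution rule, apply the substitution to the whole proof of the premise. Hence $2^m>2^{2^n-1}$, and so $m\geq2^n$.\qed
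\end{proof}

\subsection{From bi-nested to nested proofs}

A bi-nested proof can inspect upper worlds before deciding which disjunction to split in a lower one. A nested proof cannot. No modalities are needed to exploit this, so the example also concerns the nested sequents of Fitting~\cite{fitting}. Put
\begin{gather*}
Q=\bigwedge_{i=1}^n\bigl((r_i\vee p_i)\vee q_i\bigr),\qquad
F=\bigwedge_{i=1}^n\neg r_i,\qquad
F'=\bigvee_{i=1}^n(\neg p_i\wedge\neg q_i),\\
C_n=Q\supset\neg F\vee\neg F' .
\end{gather*}

\begin{theorem}\label{thm:nested}
The formula $C_n$ has a tree-like proof in \cik with $O(n)$ steps. Every cut-free proof of $C_n$ in \nikmp has at least $2^n$ steps.
\end{theorem}
\begin{proof}
In \cik, the right rules produce a component with $Q$ on the left and with blocks $\ib{F\Rightarrow\bot}$ and $\ib{F'\Rightarrow\bot}$. Decompose $Q$ and $F$ into their conjuncts, and then split $F'$. On the branch with $\neg p_i$ and $\neg q_i$, split the $i$-th conjunct of $Q$. Use (trans) to move $r_i$ into the first block, or $p_i$ or $q_i$ into the second. Each case then closes by $(\supset_L)$.

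Now take a cut-free proof in \nikmp. Its sequents have one component and are classically valid. For $S\subseteq\{1,\dots,n\}$, let $\alpha_S$ be the classical valuation whose true atoms are the $p_i$ with $i\in S$ and the $q_i$ with $i\notin S$. Follow a path upwards from the end-sequent, choosing at each $(\vee_L)$ a disjunct true under $\alpha_S$. Until $(\supset^\circ)$ is applied to $\neg F$ or $\neg F'$, the antecedent $\Gamma$ consists of subformulas of $Q$ true under $\alpha_S$, and the succedent contains no atom. So no axiom is reached, and such an application must occur.

Its premise is not $\Gamma,F\Rightarrow\bot$, since $\alpha_S$ refutes that sequent. Hence it is $\Gamma,F'\Rightarrow\bot$. Suppose that $\Gamma$ contains neither $p_i$ nor $q_i$. Modify $\alpha_S$ by making $r_i$ true and $p_i,q_i$ false. The new valuation satisfies $\Gamma$ and $F'$, a contradiction. So $\Gamma$ contains $p_i$ exactly for $i\in S$, and different sets $S$ give different sequents.\qed
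\end{proof}

\section{Translation into nested proofs}\label{sec:upper}

We now show that the gaps cannot be much larger. The idea is to group the inferences of a proof into layers, and to perform all inferences of a layer before leaving it. Layers are also used to organise proof search in~\cite{is4}. The reordering is in the spirit of the reconstruction of sequent proofs from matrix proofs~\cite{sk}. Axioms have height $0$.

\begin{theorem}\label{thm:upper}
Suppose that $A$ has a tree-like proof with $n$ steps in \labw or in \cik. Then $A$ has a tree-like proof in \nikm of height at most $n$, and hence with fewer than $2^{n+1}$ steps.
\end{theorem}
\begin{proof}
Let $\pi$ be the given proof. A \emph{position} is a label or a component of a sequent of $\pi$. For components, write $w\leq w'$ if $w'$ is an implication block of $w$, and $wRv$ if $v$ is a modal block of $w$.

\emph{Layers and names.} Going upwards through $\pi$, we give each position $w$ a \emph{layer} $\lambda(w)$ and a \emph{name} $\nu(w)$. The layers form a tree, and so do the names. The position in the end-sequent gets the two roots. Positions inherited from a conclusion keep their values. New positions are treated as follows.
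\begin{itemize}
\item An instance of $(\Diamond_L)$ at $w$ creates a new child $a$ of $\nu(w)$. Its new position gets $(\lambda(w),a)$.
\item An instance of $(\supset_R)$ or $(\Box_R)$ at $w$ creates a new child $L$ of $\lambda(w)$. The new $\leq$-successor gets $(L,\nu(w))$. For $(\Box_R)$, the second new position gets $(L,a)$, where $a$ is a new child of $\nu(w)$.
\item In $(\mathsf{fc})$, the label $y'$ gets $(\lambda(x'),\nu(y))$. In $(\mathsf{bc})$, the label $x'$ gets $(\lambda(y'),\nu(x))$.
\item In \rulefc, each copy keeps the name of its original and takes the layer of the receiving implication block.
\item In \rulebc, the copies keep both values. The new implication block takes the layer of the copied block and the name of the component in which it is placed.
\end{itemize}
By inspection, every rule preserves the following property.
\begin{quote}
$(\dagger)$ If $w\leq w'$, then $\nu(w')=\nu(w)$, and $\lambda(w')$ is $\lambda(w)$ or one of its descendants. If $wRv$, then $\lambda(v)=\lambda(w)$, and $\nu(v)$ is a child of $\nu(w)$.
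\end{quote}
Call a logical inference \emph{local} if it is not an axiom, $(\supset_R)$ or $(\Box_R)$. It belongs to the layer of the position at which it adds formulas. Replacing positions by their names turns it into an inference of \nikm on flat sequents whose components carry distinct names. It is \emph{applicable} to such a sequent if the principal formula and the components it acts on are present. The \emph{depth} of a sequent of $\pi$, or of the inference that concludes it, is its distance from the end-sequent.

\emph{A family of flat sequents.} Assume that $A$ has no proof in \nikm of height at most $n$. For certain \emph{active} layers $L$, we define flat sequents $N^0_L,\dots,N^n_L$.
\begin{itemize}
\item The root layer is active and starts with $\Rightarrow A$.
\item To obtain $N^{k+1}_L$ from $N^k_L$, go through the local inferences of layer $L$ and depth $k$, from all branches of $\pi$. Apply each one that is applicable, and pass to one of its premises.
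\item Let $L'$ be created at a position $w$ of an active layer $L$. Then $L'$ is active if the principal formula occurs on the right of component $\nu(w)$ in $N^n_L$. In that case $N^0_{L'}$ is the premise of the corresponding $(\supset^\circ)$ or $(\Box^\circ)$.
\end{itemize}
If a sequent has no proof of height at most $h\geq1$, then any inference concluding it has a premise with no proof of height at most $h-1$. We always pass to such a premise. On the way to any $N^k_L$, each inference of $\pi$ is used at most once. Therefore no $N^k_L$ is an axiom. The construction also has the following property.
\begin{quote}
$(\ddagger)$ The sequent $N^k_L$ grows with $k$. Its components and left formulas also occur in $N^0_{L'}$ for every active proper descendant $L'$ of $L$.
\end{quote}

\emph{An open branch.} Call a sequent of $\pi$ at depth $k$ \emph{embedded} if the following holds for each of its positions $w$. The layer $\lambda(w)$ is active, and $N^k_{\lambda(w)}$ has a component named $\nu(w)$ that contains the formulas of $w$ on the same sides. Multiplicities are ignored.

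The end-sequent is embedded. An embedded sequent is not an axiom, since otherwise some $N^k_L$ would be one, by $(\dagger)$ and $(\ddagger)$. We claim that it has an embedded premise.

Suppose that its inference is local. By $(\dagger)$ and $(\ddagger)$, that inference was applicable when its turn came. The premise in $\pi$ that corresponds to the one chosen in the construction is embedded. If the inference is $(\supset_R)$ or $(\Box_R)$, then the layer it creates is active, and the premise is embedded. The remaining rules delete material, add relational atoms, repeat material with the same layer and name, or repeat components and left formulas in a descendant layer. Their premises are embedded by $(\dagger)$ and $(\ddagger)$.

Thus $\pi$ has an infinite branch, a contradiction. The bound on the number of steps follows because rules have at most two premises.\qed
\end{proof}

\begin{corollary}\label{cor:upper}
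Suppose that $A$ has a proof in \labw with $n$ steps. Then $A$ has tree-like proofs in \nikm and in \cik with $2^{O(2^n)}$ steps. If the given proof is tree-like, then $O(n2^n)$ steps suffice.
\end{corollary}
\begin{proof}
Suppose first that the proof is tree-like. The sequents of the nested proof from Theorem~\ref{thm:upper} have at most $n+1$ components. Proposition~\ref{prop:sim} then gives a tree-like proof in \cik with weakening that has $O(n2^n)$ steps. The weakenings can be omitted without adding steps, since every inference and axiom remains available in the larger sequents. An arbitrary proof with $n$ steps unfolds into a tree with fewer than $2^n$ steps.\qed
\end{proof}

So the worst-case cost of translating tree-like proofs from \labik to \cik, or from \cik to \nikm, is $2^{\Theta(n)}$. For dag-like proofs in \labw, the cost of translating into \cik lies between $2^{2^{\Omega(\sqrt n)}}$ and $2^{O(2^n)}$.

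\section{Downward confluence and structural rules}\label{sec:dc}

The logic \lik~\cite{lik} is determined by the frames satisfying $(\fc)$ and $(\dc)$. Downward confluence is the modal analogue of constant domains, which are a known obstacle for ordinary cut-free sequent calculi~\cite{le}. We show that it is an obstacle for bi-nested calculi as well. Let
\[
D=\Diamond\Box q\supset\Diamond\Diamond q\vee\neg\Box\Diamond\top .
\]

\begin{proposition}\label{prop:D}
The formula $D$ is valid on every frame satisfying $(\fc)$ and $(\dc)$.
\end{proposition}
\begin{proof}
Let $wRv$ and $v\Vdash\Box q$. If $v$ has a successor, then $w\Vdash\Diamond\Diamond q$. Otherwise, take any $w'\geq w$. By $(\fc)$, it has a successor $v'\geq v$. By $(\dc)$, the world $v'$ has no successor. So $w'\nVdash\Box\Diamond\top$, and hence $w\Vdash\neg\Box\Diamond\top$.\qed
\end{proof}

The next definition places no restriction on the number of premises, or on how a rule rearranges the tree.

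\begin{definition}\label{def:struct}
An inference between bi-nested sequents is \emph{structural over a frame $\F$} if it is a substitution instance of an inference $S_1,\dots,S_k\,/\,S$ such that:
\begin{enumerate}
\item all formulas in $S_1,\dots,S_k,S$ are atoms;
\item every atom on the left (right) of a component of a premise occurs on the left (right) of some component of $S$;
\item in every model based on $\F$ in which $S_1,\dots,S_k$ are valid, $S$ is valid.
\end{enumerate}
\end{definition}

Condition 2 says that polarities are preserved. It excludes the cut rule.

Let $\F_0$ be the frame with the eight worlds $r_e,s_e,t_e,u_e$ $(e\in\{0,1\})$, where
\[
r_0<r_1,\quad s_0<s_1,\quad t_0<t_1,\quad u_0<u_1,\qquad
r_eRs_e,\quad r_eRt_e,\quad t_eRu_e .
\]
It satisfies $(\fc)$, $(\bc)$ and $(\dc)$.

\begin{example}\label{ex:struct}
All instances of weakening, contraction, (trans), \rulefc and \rulebc are structural over $\F_0$. To see this, replace distinct formulas by distinct atoms. The result is an instance of the same rule, and so is sound on $\F_0$. The same holds for the rule $(\mathrm{inter}_\downarrow)$ of~\cite{lik}. That rule takes a modal block of an implication block and copies it into the parent component, keeping only its modal structure and its right formulas.
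\end{example}

\begin{theorem}\label{thm:dc}
The formula $D$ has no proof from the axioms and logical rules of \cik together with all inferences that are structural over $\F_0$. This remains true if we add the local rule for $\Box A$ on the right, which adds $[\Rightarrow A]$.
\end{theorem}
\begin{proof}
Assign two sets of formulas to each world of $\F_0$.
\[
\begin{array}{c@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
w&\Gamma_w&\Delta_w\\\hline
r_0&\Diamond\Box q&q,\ \bot,\ D,\ \Diamond\Diamond q\vee\neg\Box\Diamond\top,\ \Diamond\Diamond q,\ \neg\Box\Diamond\top\\
r_1&\Diamond\Box q,\ \Box\Diamond\top&q,\ \bot\\
s_0&\Box q&q,\ \Diamond q\\
s_1&\Box q&q\\
t_0&\emptyset&q,\ \Diamond q\\
t_1&\Box q,\ \Diamond\top&q\\
u_0&\emptyset&q\\
u_1&q,\ \top&\emptyset
\end{array}
\]
Along $\leq$, the sets $\Gamma_w$ increase and the sets $\Delta_w$ decrease. The only formula that occurs in both columns is $q$. For each $w$, it belongs to exactly one of $\Gamma_w$ and $\Delta_w$.

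A \emph{placement} of a sequent maps its components to worlds of $\F_0$, subject to two conditions. Implication blocks go to $\leq$-successors, and modal blocks to $R$-successors, of the image of their parent. A component placed at $w$ has its left formulas in $\Gamma_w$ and its right formulas in $\Delta_w$.

The sequent $\Rightarrow D$ has a placement, and no axiom has one. So it suffices to show that, whenever the conclusion of an inference has a placement, some premise has one.

\emph{Avoiding $s_1$.} Every placement can be changed so that it does not use $s_1$. A component placed at $s_1$ has no modal blocks, and all its descendants are placed at $s_1$. Consider a maximal subtree placed there. If its top is a modal block, then its parent is at $r_1$, and we move the subtree to $t_1$. Otherwise its top is the root, or an implication block whose parent is at $s_0$. In that case we move the subtree to $s_0$. The result is a placement, because
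\[
\Gamma_{s_1}\subseteq\Gamma_{s_0}\cap\Gamma_{t_1}
\qquad\text{and}\qquad
\Delta_{s_1}\subseteq\Delta_{s_0}\cap\Delta_{t_1}.
\]
This is the step that uses the tree shape of sequents. A shared label could not be moved in both directions.

\emph{Logical rules.} Take a placement of the conclusion that avoids $s_1$. By the table, only the following cases can occur.
\begin{itemize}
\item For $(\supset_R)$ at $r_0$, place the new block at $r_0$ if the principal formula is $D$, and at $r_1$ if it is $\neg\Box\Diamond\top$. For $(\vee_R)$, keep the placement.
\item For $(\Diamond_L)$ at $r_0$, $r_1$ or $t_1$, place the new block at $s_0$, $t_1$ or $u_1$, respectively.
\item For $(\Box_L)$ at $r_1$, the modal block is at $t_1$, and $\Diamond\top\in\Gamma_{t_1}$. For $(\Box_L)$ at $t_1$, we have $q\in\Gamma_{u_1}$.
\item For $(\Diamond_R)$ at $r_0$, we have $\Diamond q\in\Delta_{s_0}\cap\Delta_{t_0}$. For $(\Diamond_R)$ at $t_0$, we have $q\in\Delta_{u_0}$.
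\end{itemize}
A component at $s_0$ has no modal blocks, so neither $(\Box_L)$ nor $(\Diamond_R)$ applies there. No $\Delta_w$ contains a formula of the form $\Box A$, so no right rule for $\Box$ applies.

\emph{Structural inferences.} Let $S_1,\dots,S_k\,/\,S$ be as in Definition~\ref{def:struct}, let $\sigma$ be a substitution, and suppose that $\sigma S$ has a placement. Define a valuation on $\F_0$ as follows. If an atom $a$ occurs on the left in $S$, make it true at $w$ iff $\sigma a\in\Gamma_w$. If it occurs on the right, make it false at $w$ iff $\sigma a\in\Delta_w$. When both clauses apply, $\sigma a=q$, and they agree. Other atoms are false everywhere. The valuation is persistent.

The placement of $\sigma S$ shows that some world refutes $S$ in this model. By condition~3, some world refutes a premise $S_j$. Map each component of $S_j$ to the world that witnesses this refutation. By condition~2 and the definition of the valuation, this map is a placement of $\sigma S_j$.\qed
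\end{proof}

\begin{corollary}\label{cor:dc}
Let $\mathcal X\subseteq\{\bc,\dc\}$, and let $\mathcal C$ be the class of frames satisfying $(\fc)$ and the conditions in $\mathcal X$. The following are equivalent.
\begin{enumerate}
\item Every formula valid on $\mathcal C$ is provable from the axioms and logical rules of \cik together with inferences that are structural over all frames in $\mathcal C$.
\item $\dc\notin\mathcal X$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\dc\notin\mathcal X$, use the completeness of \cik for \ik~\cite{ggo}, or of \cik without \rulebc for \fik~\cite{fik}. If $\dc\in\mathcal X$, then $D$ is valid on $\mathcal C$ by Proposition~\ref{prop:D}. Since $\F_0\in\mathcal C$, it is unprovable by Theorem~\ref{thm:dc}.\qed
\end{proof}

In particular, by Example~\ref{ex:struct}, the calculus $\mathbf C_{\mathbf{LIK}}$ in the arXiv version of~\cite{lik} does not prove the \lik-theorem $D$. Adding sound structural rules in the sense of Definition~\ref{def:struct} cannot repair this.

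\section{Conclusion and future work}\label{sec:concl}

We have compared sharing and copying as ways of treating confluence. For \ik the two methods prove the same formulas, but copying can cost exponentially many steps, and doubly exponentially many against dag-like labelled proofs with weakening. Cut does not remove this cost. Once downward confluence is added, structural copying no longer gives a complete cut-free calculus.

Several questions remain. Lemma~\ref{lem:fool} relies on the fact that the worlds of $\K$ cannot refer to their predecessors. It therefore does not apply to the tense calculi of~\cite{gpt}, whose efficiency on \ik-formulas deserves a separate study. The lemma also treats \cikp and \hik alike, and we do not know whether \hik polynomially simulates \cik. Finally, Theorem~\ref{thm:dc} leaves room for bi-nested calculi for \lik with rules that combine copying with analytic cut, or with the propagation of modal formulas. It would be useful to find such rules, and to see whether they also shorten the proofs of $A_n$ and $B_n$.

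\end{document}
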